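\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Periodic Patrols on the Line Against Attacks of Any Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the periodic patrolling game, a Patroller repeats a closed walk of $T$ steps
on a graph and an Attacker needs $m$ undisturbed time units at a node. Alpern et
al.\ (2017) solved the game on the line of $n$ nodes for $m=2$ and left longer
attacks open. For $m\ge3$ and $n>4m$, we determine exactly which periods lower
the value below that of the non-periodic game. There are about $n^2/m$ of them.
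For all but $O(n\log^2 n)$ periods we give an explicit formula for the value,
and optimal strategies governed by rational approximations to $T/(2(n-1))$. For
all $n$, $m$ and $T$, we solve the game on the line in time polynomial in $n$,
$m$ and $\log T$. Exceptions to the formula cannot be avoided: for $m=3$ and
$T=4$ the value has an exponentially large denominator for infinitely many $n$.
On an arbitrary graph, we find the largest fraction of the value that can be
lost by imposing a period $T\ge m$. It is at most $(m-1)/(2T)$, and long lines
are the worst case.
\end{abstract}

\section{Introduction}

The periodic patrolling game of Alpern et al.\ (2011) describes a guard whose
round has to fit a fixed shift. The Patroller repeats a closed walk of $T$ steps
on a graph. The Attacker selects a node and $m$ consecutive times, and is caught
if the node is visited at one of them. The usual model of a border is the line
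graph $L_n$. Without the requirement of periodicity, the game on $L_n$ was
solved by Papadaki et al.\ (2016). With it, Alpern et al.\ (2017) found the
solution for $m=2$, which falls into five cases. They observed that their
covering argument does not extend to longer attacks, and left these as an open
problem.

This paper treats every attack duration. Put $\ell=n-1$ and
$D=\lfloor (m-1)^2/4\rfloor$. Our main result is that, for $m\ge3$ and $n>4m$,
the value of the game on $L_n$ is
\begin{equation}
V=\min_{q=0,1,\dots,2\ell-1}\
\frac{mT+2D\lfloor qT/(2\ell)\rfloor}{T\,(\ell+m+qD/m)}
\label{eq:main}
\end{equation}
for every $T$ outside a set of $O(n\log^2(n/m))$ periods. The term $q=0$ is the
non-periodic value. We show that it equals $V$ if and only if
$T\bmod 2\ell\le 2m\lfloor T/(2\ell)\rfloor$, which fails for
$\ell^2/m+O(\ell)$ periods. So as $n/m$ grows, (\ref{eq:main}) settles all but a
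vanishing proportion of the periods for which periodicity matters.

The exceptional set contains most periods shorter than a few round trips of the
line. For exceptional periods, and for $n\le 4m$, our exact solution is a
polynomial time algorithm rather than a formula. The algorithm works for all
parameters, and we show that no formula like (\ref{eq:main}) can do so. We also
give a sharp bound for the loss caused by a period $T\ge m$ on any graph. It
determines the value on a long line asymptotically when the period is short.

The new feature for $m\ge3$ is that turning round is wasteful, since the
Patroller returns to nodes he has only just inspected. He would like to turn
only at the ends of the line, but his shift may not hold a whole number of round
trips. His remedy is to share $a$ round trips among $b$ possible shifts and to
choose one shift at random. The Attacker replies by putting extra weight on
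regularly spaced nodes, at spacing $\ell/q$. The best choices of $a$, $b$ and
$q$ come from neighboring Farey fractions.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:def} sets up
the game. The bound for general graphs is in Section~\ref{sec:gen}. We prove
(\ref{eq:main}) and examine short periods in Section~\ref{sec:line}, and give
the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:conc} concludes.

\section{Literature review}
\label{sec:lit}

The study of barrier patrols dates from Morse and Kimball (1951). The game
considered here, in both its periodic and non-periodic forms, is due to Alpern
et al.\ (2011). The two papers closest to ours are Papadaki et al.\ (2016),
where the non-periodic value $m/(n+m-1)$ for long lines was obtained, and Alpern
et al.\ (2017). The latter also solves the case $m=2$ on any graph when $T$ is
even. To our knowledge the periodic game on the line with $m\ge 3$ has been
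solved only in special cases, such as periods that happen to fit an optimal
non-periodic strategy.

Continuous versions of the game have been analyzed by Garrec (2019) and Alpern
et al.\ (2022), and solved on trees by Bui and Lidbetter (2023). No period is
prescribed in these papers. Our extra loops near the ends of the line, and our
basic attack distribution, are versions of strategies used there and in Papadaki
et al.\ (2016). Lin et al.\ (2013) allow random attack times, and Mellor et al.\
(2026) optimize cyclic patrols, including sweeps of a line, for the expected
time to detection.

We borrow several ideas from other areas. Removing cycles from a walk, as in
Lemma~\ref{lem:dec}, is the rainflow counting of Matsuishi and Endo (1968).
Sharing round trips among shifts follows the wrap-around rule of McNaughton
(1959). The rounding in our upper bound is in the spirit of Gomory (1958), and
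the matching fractions are found by the Stern--Brocot procedure (see Graham et
al., 1994).

\section{Formal Definition of the Game}
\label{sec:def}

Fix a graph $Q$ with $n$ nodes, a period $T\ge1$ and an attack duration
$m\ge2$. A \emph{patrol} is a map $w$ from the integers to the nodes such that
$w(t+T)=w(t)$, and $w(t)$ and $w(t+1)$ are adjacent or equal. If they are equal
we speak of a \emph{pause}. An \emph{attack} is a node $x$ together with a
\emph{window} $[t,t+m-1]$, where $t$ is taken modulo $T$. The payoff to the
maximizing Patroller is $1$ if $w$ visits $x$ during the window, and $0$
otherwise. The value is written $V$ or $V(T)$. The non-periodic value $V^\infty$
is the supremum of the interception probabilities that a random infinite walk
can guarantee against all attacks. Clearly $V(T)\le V^\infty$.

A \emph{gap} of $x$ is a time interval between successive visits to $x$. The
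\emph{coverage} $c_w(x)$ is the number of the $T$ windows in which $w$ visits
$x$. Assigning each such window to its first visit gives
\begin{equation}
c_w(x)=\sum_g\min(m,g),
\label{eq:cov}
\end{equation}
where $g$ runs over the lengths of the gaps of $x$ in one period. Either player
can shift his strategy by a uniformly random time. Hence $TV$ is the value of
the game in which the players choose $w$ and $x$ and the payoff is $c_w(x)$. In
particular, if $p\ge0$ is a weighting of the nodes with total weight $\hat p$,
then attacking in proportion to $p$ shows that
\begin{equation}
TV\le \max_w\ p\cdot c_w/\hat p .
\label{eq:weight}
\end{equation}

We write $u^+=\max(u,0)$ and use throughout the constants
\[
h=\lfloor m/2\rfloor,\qquad
D=\sum_{j\ge1}(m-2j)^+=h(m-h-1),\qquad \omega=D/m .
\]
This $D$ agrees with the one in the Introduction. It is the coverage lost in one
turn.

\section{General Graphs}
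\label{sec:gen}

A periodic Patroller has to return to his starting point, so one might expect
his loss to depend on the diameter of $Q$. It can in fact be bounded
independently of the graph. Let $\Delta=2D$ if $T$ is even, and
$\Delta=2D+h=m(m-1)/2$ if $T$ is odd.

\begin{theorem}
\label{thm:gen}
For every graph and every $T\ge m$,
\[
V(T)\ge\Big(1-\frac{\Delta}{mT}\Big)V^\infty\ge\Big(1-\frac{m-1}{2T}\Big)V^\infty .
\]
\end{theorem}

\begin{proof}
Let $\phi$ be the walk of period $T$ that goes from $0$ to $\lfloor T/2\rfloor$
and back, pausing once at the top if $T$ is odd. Over all nodes, its gaps have
lengths $2,4,\dots,T$, each twice, if $T$ is even, and $1,2,\dots,T$, each once,
if $T$ is odd. In the window starting at $t$ it visits some number $r_t\le m$ of
consecutive integers, and (\ref{eq:cov}) gives $\sum_{t=1}^T r_t=mT-\Delta$.

Let $X(1),X(2),\dots$ be a random walk on $Q$ that guarantees $v$. Choose $s$
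uniformly from $\{1,\dots,H\}$ and use the patrol $t\mapsto X(s+\phi(t))$. Fix a
node $x$, and let $A$ be the set of times in $[1,H]$ at which $X$ is at $x$. Let
$N_r$ be the number of sets of $r$ consecutive integers that meet $A$. If $A$ is
nonempty then $N_r=r+\sum\min(r,g)$, summed over the differences $g$ of
successive elements of $A$. So $N_r\ge (r/m)N_m$ for $r\le m$. Also
$EN_m\ge(H-m+1)v$.

As $s$ varies, the sets $s+\phi([t,t+m-1])$ include all but at most $T+m$ of the
sets counted by $N_{r_t}$. The attack at $x$ starting at $t$ is therefore
intercepted with probability at least $r_tv/m-O((T+m)/H)$. Sum over $t$ and let
$H\to\infty$ to get $TV\ge(mT-\Delta)v/m$.
\end{proof}

For $m=2$ the factor is $1$ or $(2T-1)/(2T)$, as found for bipartite graphs by
Alpern et al.\ (2017), whose solution on the line shows it to be sharp.
Proposition~\ref{prop:limit} shows that the factor $1-\Delta/(mT)$ is also sharp
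for every $m\ge3$ and $T\ge m$.

\section{The Line Graph}
\label{sec:line}

We label the nodes of $L_n$ as $0,1,\dots,\ell$, where $\ell=n-1$. Throughout
this section $m\ge3$. From Section~\ref{sec:att} to Section~\ref{sec:count} we
also assume $\ell\ge4m$. For given $n$, $m$ and $T$, define the nondecreasing
function
\begin{equation}
F(S)=\inf_{q=0,1,2,\dots}\
\frac{m}{T}\cdot\frac{T+2\omega\lfloor qS/(2\ell)\rfloor}{\ell+m+q\omega}.
\label{eq:F}
\end{equation}
The term $q=0$ is $m/(\ell+m)$, and the terms tend to $mS/(T\ell)$. When $S=T$,
the term $q+2\ell$ is a weighted average of the term $q$ and $m/\ell$, so $F(T)$
is the right side of (\ref{eq:main}).

\begin{definition}
Let $K=\lfloor T/(2\ell)\rfloor$. The period $T$ is \textbf{free} if
$T\le2K(\ell+m)$. It is \textbf{regular} if it is free or if
$F(T-6m)=F(T+8m)$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $Q=L_n$ with $m\ge3$ and $\ell\ge4m$.
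\begin{enumerate}
\item[(i)] $V(T)=V^\infty=m/(\ell+m)$ if and only if $T$ is free.
\item[(ii)] $F(T-6m)\le V(T)\le F(T+8m)$ for every $T$.
\item[(iii)] $V(T)=F(T)$ for every regular $T$.
\item[(iv)] The number of periods that are not free is $\ell^2/m+O(\ell)$. At
most $20\ell+28\ell(1+\ln(2\ell/m))^2$ periods are not regular.
\end{enumerate}
\end{theorem}

Table~\ref{tab:sum} indicates where the optimal strategies are described.

\begin{table}[htb]
\centering
{\small
\begin{tabular}{|c|c|c|c|}
\hline
Period & Value & Patroller strategy & Attacker strategy\\ \hline
free & $m/(\ell+m)$ & full sweeps and end loops & weighting $p_0$\\
 & & Proposition~\ref{prop:free} & Proposition~\ref{prop:upper}\\ \hline
regular, not free & $F(T)$ & mixture of two relays & weighting $p_q$\\
 & & Proposition~\ref{prop:lower} & Proposition~\ref{prop:upper}\\ \hline
not regular & Theorem~\ref{thm:alg} & Theorem~\ref{thm:alg} &
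Theorem~\ref{thm:alg}\\ \hline
\end{tabular}}
\caption{The game on $L_n$ for $m\ge3$ and $n>4m$.}
\label{tab:sum}
\end{table}

\subsection{Decomposing a patrol into sweeps}

An interval $I=[y,z]$ of nodes has length $|I|=z-y$. We call it a \emph{block}
if $|I|\le h$, and \emph{long} otherwise. The \emph{sweep} of $I$ is the closed
walk from $y$ straight to $z$ and back. Its coverage is
\[
s_I(x)=\min(m,2(x-y))+\min(m,2(z-x))\quad\text{for }x\in I,
\]
and $s_I(x)=0$ elsewhere. The sweep of $[0,\ell]$ is the \emph{full sweep}.

Suppose a patrol $w'$ passes straight from $y$ to $z$. To \emph{insert} $I$ is
to replace this passage by $y\to z\to y\to z$, and similarly for a passage from
$z$ to $y$. The result is a patrol $w$ whose period is greater by $2|I|$. A node
$x\in I$ keeps its old gaps and acquires new ones of lengths $2(x-y)$ and
$2(z-x)$. For a visited node outside $I$, the gap containing the passage grows
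by $2|I|$. This gap already had length at least $2|I|$, so
\begin{equation}
c_w=c_{w'}+s_I\quad\text{if $I$ is long.}
\label{eq:ins}
\end{equation}

\begin{lemma}
\label{lem:dec}
For every patrol $w$ of period $T$ on the line there are long intervals $I_i$
and blocks $J_1,\dots,J_u$, with repetitions allowed, such that
\[
c_w\le\sum_i s_{I_i}+\sum_{j=1}^u\one_{J_j}
\qquad\text{and}\qquad 2\sum_i|I_i|+u=T .
\]
If $T$ is odd, one of the blocks can be taken to have length less than $m/2$.
\end{lemma}

\begin{proof}
If a gap of $x$ and a gap of $x'$ overlap in time, then one contains an endpoint
of the other, and so has length at least $2|x-x'|$. Thus overlapping gaps that
are both shorter than $m$ belong to nodes less than $m/2$ apart.

We use induction on $T$, the case $T=1$ being trivial. Suppose $w$ pauses at
$v$, as it must somewhere if $T$ is odd. Delete the pause to obtain $w'$. Then
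$c_w-c_{w'}\le1$, and the difference is positive only at $v$ and at nodes whose
gap in $w'$ at that moment is shorter than $m$. These gaps overlap and contain a
visit to $v$. So all these nodes lie in a block $J$ with $|J|<m/2$, and
$c_w\le c_{w'}+\one_J$.

If $w$ never pauses, a period consists of an even number of maximal monotone
runs. If there are two, $w$ is the sweep of some $I$. Either $I$ is long, or it
is a block and $s_I\le2|I|\one_I$. If there are at least four runs, take a
shortest one and let $I$ be the interval it traverses. The runs before and after
it are at least as long, so $w$ arises from a shorter patrol $w'$ by inserting
$I$. If $I$ is long, use (\ref{eq:ins}). Otherwise $c_w-c_{w'}\le2|I|$, and the
difference is positive only on $I$ and at nodes whose gap in $w'$ containing the
passage is shorter than $m$. These gaps overlap and contain visits to all of
$I$. So all these nodes lie in a block $J$, and $c_w\le c_{w'}+2|I|\one_J$.
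\end{proof}

\subsection{Attack strategies}
\label{sec:att}

Let $\kappa=0$ and $e=m$ if $m$ is odd, and let $\kappa=1/2$ and $e=m-1$ if $m$
is even. Note that $2h+1=m+2\kappa$ and $e\ge h+1$.

\begin{definition}
The weighting $p_0$ puts weight $m$ on each end node, weight $1$ on each of
$h+1,\dots,\ell-h-1$, and a further $\kappa$ on each of $h+1$ and $\ell-h-1$.
For $1\le q\le\ell/(4m)$, the weighting $p_q$ adds to $p_0$ a \textbf{post} of
weight $\omega$ at a node $x_j$ nearest to $j\ell/q$, for $j=1,\dots,q-1$, and a
\textbf{half post} of weight $\omega/2$ at each of $e$ and $\ell-e$.
\end{definition}

The total weight is $\hat p_q=\ell+m+q\omega$. A block containing an end node
has weight $m$. Any other block has weight at most
$h+1+\max(\omega,\kappa+\omega/2)$. Since $\omega$ and $\kappa$ are both at most
$(m-h-1)/2$, this is less than $m$. Thus
\begin{equation}
p_q(J)\le m\text{ for each block $J$, with equality only if $J$ contains an end.}
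\label{eq:block}
\end{equation}
For $h+1\le z\le\ell$ put
\[
R_q(z)=\sum_{x\le z}p_q(x)\big(m+\min(m,2(z-x))\big)-2mz-m^2 .
\]
Let $\bar R_q$ be the same function for the mirror image of $p_q$, which is a
weighting of the same form. Suppose $I=[y,z]$ is long. In the two sums defining
$R_q(z)$ and $\bar R_q(\ell-y)$, the weight $p_q(x)$ has total coefficient
$2m+s_I(x)$. Hence
\begin{equation}
p_q\cdot s_I-2m|I|=R_q(z)+\bar R_q(\ell-y)-2Dq .
\label{eq:split}
\end{equation}

\begin{lemma}
\label{lem:R}
Let $h+1\le z\le\ell$.
\begin{enumerate}
\item[(a)] $R_0(z)\le0$. Equality holds only if $z=\ell$, or $m$ is odd and
$z=h+1$, or $m=4$ and $z=\ell-3$.
\item[(b)] For $1\le q\le \ell/(4m)$ there are an integer $j$ and $k\in\{0,1\}$
with
\[
R_q(z)\le2D(j-k/4)\quad\text{and}\quad j\le q(z+km)/\ell .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $z=h+1+t<\ell-h-1$, direct summation gives
\[
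R_0(z)=-\sum_{i=1}^t(m-2i)^+-\kappa(m-2t)^+ .
\]
This is negative unless $m$ is odd and $t=0$. It is at most $-D$ once $z\ge e$.
Indeed, the sum then equals $D$, except when $m$ is even and $t=h-2$, in which
case the sum is $D-2$ and $\kappa(m-2t)=2$.

At $z=\ell-h-1$ the second weight $\kappa$ enters, and $R_0(z)=-D+\kappa m$.
This is $-D$ for odd $m$ and $-h(h-2)$ for even $m$. For
$\ell-h-1\le z\le\ell-2$, the node $z+1$ has no weight. So $R_q(z+1)-R_q(z)$ is
at most $2p_q(J)-2m$, where $J=[z-h,z]$. By (\ref{eq:block}), $R_q$ is strictly
decreasing on $[\ell-h-1,\ell-1]$ for every $q$. Finally,
$R_q(\ell)=2m(\hat p_q-\ell-m)=2Dq$. This proves (a).

For (b), note that a post at $x$ contributes to $R_q(z)$ nothing if $x>z$,
exactly $D$ if $x=z$, and at most $2D$ if $x<z$. A half post contributes half as
much. There are four cases.

If $z<e$, then $R_q(z)=R_0(z)\le0$ and we take $j=k=0$.

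If $e\le z<\ell-e$, the first half post is offset by $R_0(z)\le-D$. Let $j$ be
the number of posts in $[0,z]$. If $z$ is not a post, then $R_q(z)\le2Dj$ and
$z\ge j\ell/q$, so we take $k=0$. If $z=x_j$, then $R_q(z)\le2D(j-1/2)$ and
$z+1/2\ge j\ell/q$, so we take $k=1$.

If $\ell-e\le z<\ell$, take $j=q$ and $k=1$. We need $R_q(z)\le2Dq-D/2$, and by
monotonicity may assume $z\le\ell-h-1$. The posts and half posts contribute at
most $2Dq$, and $R_0(z)\le-D$ unless $m$ is even and $z=\ell-h-1$. In that case
the last half post is at distance $h-2$ from $z$, and contributes only
$D-2\omega=D-(h-1)$. So $R_q(z)\le2Dq-D+1$, which suffices because $D\ge2$ for
even $m\ge4$.

If $z=\ell$, take $j=q$ and $k=0$.
\end{proof}

\begin{proposition}
\label{prop:upper}
For $0\le q\le\ell/(4m)$, every patrol satisfies
\[
p_q\cdot c_w\le mT+2D\lfloor q(T+6m)/(2\ell)\rfloor .
\]
Consequently $V\le F(T+8m)$.
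\end{proposition}

\begin{proof}
Lemma~\ref{lem:dec} and (\ref{eq:block}) give
\begin{equation}
p_q\cdot c_w\le mT+\sum_i\big(p_q\cdot s_{I_i}-2m|I_i|\big).
\label{eq:excess}
\end{equation}
For $q=0$, no term of the sum is positive, by (\ref{eq:split}) and
Lemma~\ref{lem:R}(a). For $q\ge1$, apply (\ref{eq:split}) and
Lemma~\ref{lem:R}(b) to both ends of every $I_i$ and add. The sum is at most
$2D(j-k/4)$ for some integers $j$ and $k\ge0$ with
\[
j\le\frac q\ell\Big(\sum_i|I_i|+km\Big)\le\frac q\ell\Big(\frac T2+km\Big).
\]
Write $k=4k'+k''$ with $0\le k''\le3$. As $4mq\le\ell$, the integer $j-k'$ is at
most $q(T/2+3m)/\ell$. Since $j-k/4\le j-k'$, the first claim follows.

By (\ref{eq:weight}), $V$ is at most every term of $F(T+8m)$ with
$q\le\ell/(4m)$. For larger $q$ we have
$\lfloor q(T+8m)/(2\ell)\rfloor\ge qT/(2\ell)$. The term is then at least
$m(\ell+q\omega)/(\ell(\ell+m+q\omega))$, which is at least the term $q=0$.
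\end{proof}

\subsection{Free periods}

The full sweep has coverage $s_{[0,\ell]}=2m-\varepsilon$, where
\[
\varepsilon(x)=(m-2x)^++(m-2(\ell-x))^+ .
\]
The Patroller makes up the shortfall $\varepsilon$ in his spare time. Call a
closed walk \emph{complete} if, for each end node, it somewhere runs straight to
that end from distance $h+1$ and straight back.

\begin{lemma}
\label{lem:spare}
Let $T\ge m$. Suppose a random closed walk has at most $T$ steps and is always
complete or empty. If its expected coverage is $\theta s_{[0,\ell]}$ and its
expected number of steps is at most $T-2m\theta$, then $V\ge2m\theta/T$.
\end{lemma}

\begin{proof}
Suppose the walk leaves $W=km+r$ steps unused, where $0\le r<m$. Choose an end
by tossing a coin, say $0$. At the turn there, add $k$ loops from $0$ to $h$ and
back, each with one pause at $h$ if $m$ is odd. Then add $r$ pauses at $0$. For
$0\le x\le h$ this replaces a gap of length $2x$ by $k$ gaps of length $2x$, $k$
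of length $m-2x$ and one of length $2x+r$. (At $x=0$ the last of these is
instead $r$ gaps of length $1$.) The coverage of $x$ rises by
\[
km+\min(r,m-2x)\ge W(m-2x)/m ,
\]
and no other coverage falls. If the walk is empty then $k\ge1$, and the loops
and pauses alone form a patrol that gives $x$ this same amount. Averaging over
the coin and the walk, the gain is at least
$(EW)\varepsilon/(2m)\ge\theta\varepsilon$. Every node now has expected coverage
at least $2m\theta$.
\end{proof}

\begin{proposition}
\label{prop:free}
$V(T)=m/(\ell+m)$ if and only if $T$ is free. Moreover $V^\infty=m/(\ell+m)$.
\end{proposition}

\begin{proof}
We know that $V(T)\le m/(\ell+m)$ for all $T$. Suppose $T$ is free, and put
$\theta=T/(2(\ell+m))\le K$. Make $K$ full sweeps with probability $\theta/K$,
and otherwise take the empty walk. The expected number of steps is
$2\ell\theta=T-2m\theta$, so Lemma~\ref{lem:spare} gives equality. The value of
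$V^\infty$ follows by letting $T\to\infty$ in Theorem~\ref{thm:gen}.

Conversely, suppose $V=m/(\ell+m)$ and fix an optimal Patroller strategy. Every
patrol it uses has $p_0\cdot c_w=mT$, and every node of positive weight has
expected coverage exactly $TV$. So for these patrols all the estimates leading
to $p_0\cdot c_w\le mT$ are equalities. Each block in Lemma~\ref{lem:dec}
contains an end, each long interval $[y,z]$ has $R_0(z)=R_0(\ell-y)=0$, and the
bound on $c_w$ is exact at nodes of positive weight.

Let $x=\lfloor\ell/2\rfloor$. If $m\ne4$, Lemma~\ref{lem:R}(a) shows that the
only interval or block that can contain $x$ is $[0,\ell]$. If $m=4$, then
$y\in\{0,3\}$ and $z\in\{\ell-3,\ell\}$. Each such interval contributes $8$ at
$x$. At node $3$ it contributes $8$ if $y=0$ and $4$ if $y=3$. These two nodes
have equal expected coverage, so $y=0$ always, and likewise $z=\ell$. In all
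cases $[0,\ell]$ occurs at most $K$ times, so $c_w(x)\le2mK$. Hence $TV\le2mK$,
which says that $T$ is free.
\end{proof}

\subsection{Relays}

When $T$ is not free, the Patroller cuts some full sweeps in two. A cut at a
fixed place would leave a dip in the coverage. The next construction removes the
dip exactly, at an expected cost of $2\omega$ steps.

Let $\xi$ be the random variable on $\{0,\dots,\lceil m/2\rceil\}$ with
\[
P(\xi\le j)=\frac{m+\min(m,2j)}{2m},\qquad j\ge 0 .
\]
Its mean is $(m+D)/(2m)$. For $m\le v\le\ell-m$, the \emph{seam at $v$} is the
pair of random intervals $[0,v+\xi]$ and $[v+1-\xi,\ell]$. Both are long, and
their expected total length is $\ell+\omega$. Let $\xi'$ be an independent copy
of $\xi$. For long intervals $[0,z]$ and $[y,\ell]$, and all nodes $x$,
\begin{align*}
s_{[0,z]}(x)&=2mP(\xi'\le z-x)-(m-2x)^+,\\
s_{[y,\ell]}(x)&=2mP(\xi'\le x-y)-(m-2(\ell-x))^+ .
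\end{align*}
Since $\xi'-\xi$ is symmetric and integer valued,
\[
P(\xi'-\xi\le v-x)+P(\xi'-\xi\le x-v-1)=1 .
\]
It follows that
\begin{equation}
E\big(s_{[0,v+\xi]}+s_{[v+1-\xi,\ell]}\big)=s_{[0,\ell]} .
\label{eq:seam}
\end{equation}

\begin{lemma}
\label{lem:relay}
Let $a$ and $b$ be coprime positive integers with $b\le\ell/m$ and
$2\le a/b\le(T-2m-2)/(2\ell)$. There are $b$ random complete walks, each of at
most $T$ steps, whose expected total coverage is $a\,s_{[0,\ell]}$ and whose
expected total number of steps is $2a\ell+2\omega(b-1)$.
\end{lemma}

We call these walks the \emph{$(a,b)$ relay}.

\medskip
\begin{proof}
Lay $a$ copies of the line end to end, and cut the resulting interval
$[0,a\ell]$ at the points $\lfloor ia\ell/b\rfloor$ for $i=1,\dots,b-1$. Since
$a$ and $b$ are coprime and $\ell/b\ge m$, each cut falls at a node
$v\in[m,\ell-m]$ of its copy. Since $a/b\ge2$, the cuts fall in different copies
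and each of the $b$ parts contains a whole copy. Replace each cut by the seam at
$v$.

A part now consists of one or more copies of $[0,\ell]$, at most one interval
$[y,\ell]$ and at most one interval $[0,z]$. Their total length is at most
$a\ell/b+2\lceil m/2\rceil\le T/2$. Make one full sweep for each whole copy,
insert $[0,z]$ in an outward passage, and insert $[y,\ell]$ in a return passage.
The resulting walk is complete and has at most $T$ steps. The totals follow from
(\ref{eq:ins}) and (\ref{eq:seam}).
\end{proof}

\begin{proposition}
\label{prop:lower}
$V\ge F(T-6m)$. If $T>11\ell/2$, a mixture of two relays, with the spare time
used as in Lemma~\ref{lem:spare}, guarantees this bound. If $T\le11\ell/2$, the
inequality is strict.
\end{proposition}

\begin{proof}
We have $F(T-6m)\le(m/\ell)(1-6m/T)$, so the case $T\le6m$ is trivial. If
$6m<T\le11\ell/2$, then
\[
\Big(1+\frac m\ell\Big)\Big(1-\frac{6m}T\Big)<1+\frac m\ell-\frac{6m}T\le1-\frac m{2T},
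\]
and the claim follows from Theorem~\ref{thm:gen} with $V^\infty=m/(\ell+m)$.

Now let $T>11\ell/2$, and put
\begin{equation}
\sigma=\frac{T-6m}{2\ell},\qquad
\theta=\frac{T\,F(T-6m)}{2m}=\inf_q\frac{T+2\omega\lfloor q\sigma\rfloor}{2(\ell+m+q\omega)} .
\label{eq:theta}
\end{equation}
Since $\sigma\ge2$ and $T\ge4(\ell+m)$, we have $2\le\theta\le\sigma$. Let
$B=\lfloor\ell/m\rfloor\ge4$ and $A=\lfloor B\sigma\rfloor+1$. Then
$A/B>\sigma$, and $2\ell/B\le5m/2$ gives $2\ell A/B\le T-2m-2$. So every reduced
fraction in $[2,A/B]$ with denominator at most $B$ defines a relay.

We maintain two fractions with
\[
a/b\le\theta<A/B<r/q\qquad\text{and}\qquad rb-qa=1,
\]
starting from $2/1$ and $1/0$. Form the mediant $a'/b'$, where $a'=a+r$ and
$b'=b+q$. The identities
\[
A=a(rB-qA)+r(Ab-aB),\qquad B=b(rB-qA)+q(Ab-aB)
\]
show that $a'\le A$ and $b'\le B$. If $a'/b'\le\theta$, let it replace $a/b$. If
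$a'/b'>A/B$, let it replace $r/q$. Each replacement increases $a'+b'$, so
eventually
\[
a/b\le\theta<a'/b'\le A/B,\qquad rb-qa=rb'-qa'=1,\qquad r-1\ge\lfloor q\sigma\rfloor .
\]
Choose $\lambda,\lambda'\ge0$ with $\lambda b+\lambda'b'=1$ and
$\lambda a+\lambda'a'=\theta$. Then $\lambda+\lambda'=r-q\theta$.

The Patroller uses each walk of the $(a,b)$ relay with probability $\lambda$,
and each walk of the $(a',b')$ relay with probability $\lambda'$. His expected
coverage is $\theta s_{[0,\ell]}$. His expected number of steps is
\[
2\ell\theta+2\omega(1-\lambda-\lambda')=2\theta(\ell+q\omega)-2\omega(r-1).
\]
By (\ref{eq:theta}), $2\theta(\ell+m+q\omega)\le T+2\omega(r-1)$, so this number
is at most $T-2m\theta$. Lemma~\ref{lem:spare} now gives
$V\ge2m\theta/T=F(T-6m)$.
\end{proof}

\subsection{Counting the exceptional periods}
\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
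Parts (i) and (ii) are Propositions~\ref{prop:upper}, \ref{prop:free}
and~\ref{prop:lower}. If $T$ is free, then
$\lfloor qT/(2\ell)\rfloor\ge qK\ge qT/(2(\ell+m))$ for all $q$, so
$F(T)=m/(\ell+m)=V$. For the other regular periods, (iii) follows from (ii) and
the monotonicity of $F$.

The period $T$ fails to be free when $T\bmod2\ell>2mK$. The number of such
periods is $\sum_{K\ge0}(2\ell-1-2mK)^+=\ell^2/m+O(\ell)$.

Fewer than $20\ell$ periods have $K<10$. Suppose $T$ is not regular and
$K\ge10$, and define $\sigma$ and $\theta$ by (\ref{eq:theta}). Since
$\theta\le T/(2(\ell+m))$ and $\ell\ge4m$,
\[
\sigma-\theta\ge\frac m\ell\Big(\frac{T}{2(\ell+m)}-3\Big)
\ge\frac m\ell\Big(\frac{4K}5-3\Big)\ge\frac{mK}{2\ell}.
\]
The terms in (\ref{eq:theta}) tend to $\sigma>\theta$, so the infimum is
attained at some $q$. Let $r=\lfloor q\sigma\rfloor+1$. As $F(T+8m)>F(T-6m)$,
the floor in term $q$ must increase between these two arguments. Hence $q\ge1$
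and
\begin{equation}
T-6m<2\ell r/q\le T+8m .
\label{eq:near}
\end{equation}
For all integers $q'\ge0$ and $r'>q'\sigma$ we have
$T+2\omega(r'-1)\ge2\theta(\ell+m+q'\omega)$, with equality at $(r,q)$.
Subtracting,
\begin{equation}
r'-q'\theta\ge r-q\theta>0 .
\label{eq:best}
\end{equation}
In particular $r$ and $q$ are coprime. Choose integers $a$ and $b$ with
$1\le b\le q$ and $rb-qa=1$. Then $r-a>(q-b)r/q\ge(q-b)\sigma$, so
(\ref{eq:best}) applies to $(r-a,q-b)$ and yields $a/b\le\theta$. Therefore
\[
\frac1{bq}=\frac rq-\frac ab>\sigma-\theta\ge\frac{mK}{2\ell},
\]
that is, $bqK<Y$ where $Y=2\ell/m$. There are at most $Y(1+\ln Y)^2$ such
triples $(b,q,K)$. The pair $(b,q)$ determines $r$ modulo $q$, so by
(\ref{eq:near}) it leaves at most $14m$ possibilities for $T$ modulo $2\ell$.
Each triple thus accounts for at most $14m$ periods, which proves (iv).
\end{proof}

As an example take $m=3$, $n=201$ and $T=8170$, so that $D=1$, $\omega=1/3$ and
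$K=20$. This period is regular but not free. The minimum in (\ref{eq:main}) is
at $q=2$, giving $V=7377/499187$. The Attacker adds to $p_0$ a post at node
$100$ and half posts at nodes $3$ and $197$. The procedure of
Proposition~\ref{prop:lower} ends with the fractions $20/1$, $61/3$ and $41/2$.
With probability $386/611$ the Patroller makes $20$ full sweeps. Otherwise he
follows one of the three walks of the $(61,3)$ relay, each with probability
$75/611$. The seams are at nodes $66$ and $133$, and $\xi$ takes the values
$0,1,2$ with probabilities $1/2,1/3,1/6$. In every case his spare time is spent
near a randomly chosen end.

\subsection{Short periods}

By Proposition~\ref{prop:lower}, a period $T\le11\ell/2$ is regular only if it
is free. For short periods it is Theorem~\ref{thm:gen} that describes the value.

\begin{proposition}
\label{prop:limit}
Fix $m\ge3$ and let $n\to\infty$.
\begin{enumerate}
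\item[(a)] For fixed $T\ge m$ we have $V(T)/V^\infty\to1-\Delta/(mT)$. So the
first inequality of Theorem~\ref{thm:gen} is sharp.
\item[(b)] If $T\to\infty$ through even values, and $T/n$ tends to $0$ or to an
irrational number, then $V(T)/V^\infty=1-(2\omega+o(1))/T$.
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bounds come from Theorem~\ref{thm:gen}. For (a), since
$nV^\infty\to m$, the uniform weighting in (\ref{eq:weight}) reduces the claim
to $\sum_xc_w(x)\le mT-\Delta$. We use Lemma~\ref{lem:dec} and compare each
contribution with $m$ per step. A long interval contributes $2m|I|-2D$, a loss
of $2D$. A block loses at least $m-h-1$, and a block of length less than $m/2$
loses at least $h$. So the total loss is at least $\Delta$ if there is a long
interval. If there is none, there are at least $2h$ blocks, not counting the
special one when $T$ is odd. These lose at least $2h(m-h-1)=2D$, and the total
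is again at least $\Delta$.

For (b), put $x=q(T+8m)/(2\ell)$. If $x$ stays bounded, the term $q$ of
$F(T+8m)$, divided by $V^\infty$, is
\[
\frac{1+2\omega\lfloor x\rfloor/T}{1+q\omega/(\ell+m)}
=1-\frac{2\omega}{T}\big(x-\lfloor x\rfloor+o(1)\big).
\]
We can make $x-\lfloor x\rfloor$ as close to $1$ as we wish. If $T/n\to0$, take
the largest $q$ with $x<1$. If the limit is irrational, take a suitable fixed
$q$.
\end{proof}

The formula (\ref{eq:main}), like the five cases for $m=2$, expresses the value
as a ratio of integers that are polynomially bounded in the parameters. No
expression of this kind covers all short periods.

\begin{proposition}
\label{prop:noformula}
Let $m=3$, $T=4$ and $\eta=\arccos(-2/3)$. Suppose $n=2k+5$, where $k\ge1$ and
$\cos k\eta\le\cos j\eta$ for $0\le j\le k$. Then
\[
V=\frac{15}{6n+5-\tan(k\eta)/\sqrt5}.
\]
There are infinitely many such $k$, and for each of them the denominator of $V$
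in lowest terms is at least $2\cdot3^{k-1}$.
\end{proposition}

\begin{proof}
Relabel the nodes as $-k-2,\dots,k+2$. Every patrol is dominated by a sweep of
three nodes, with coverage $(3,4,3)$, or an oscillation on an edge, with
coverage $(4,4)$. For $|j|\le k$ put $r_j=\cos j\eta/\cos k\eta$. Then
$-3/2\le r_j\le1$ and $r_{\pm k}=1$, and $3r_{j-1}+4r_j+3r_{j+1}=0$ for $|j|<k$.

The Attacker uses the weights $p(j)=1-r_j/6\in[5/6,5/4]$ for $|j|\le k$,
together with $p(\pm(k+1))=0$ and $p(\pm(k+2))=5/2$. Every patrol has
$p\cdot c_w\le10$. Equality holds for oscillations on the two end edges, and for
all three-node sweeps not centered at $\pm k$.

The Patroller gives the sweep centered at $j$ the weight $z_j=1-r_j\in[0,5/2]$
for $|j|\le k$, so that $z_{\pm k}=0$. He sets $z_{\pm(k+1)}=10/3-z_{k-1}$, and
gives each end edge the weight $(10-3z_{k+1})/4\ge0$. The total coverage is then
at least $10$ at $\pm(k+1)$ and exactly $10$ at all other nodes. By
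complementary slackness both strategies are optimal after normalization, and
$4V=10/\hat p$. Now $\sum_{|j|\le k}r_j=1+\tan(k\eta)\cot(\eta/2)$ and
$\cot(\eta/2)=1/\sqrt5$. So $\hat p=n+5/6-\tan(k\eta)/(6\sqrt5)$, which gives
the formula.

The numbers $N_k=3^k\cos k\eta$ and $M_k=3^k\sin(k\eta)/\sqrt5$ both satisfy
$u_{k+1}=-4u_k-9u_{k-1}$, with initial values $1,-2$ and $0,1$. So they are
integers, and $3\nmid N_k$. They are coprime because $N_k^2+5M_k^2=9^k$. As
$3\nmid N_k$, we have $\cos k\eta\ne\pm1$ for $k\ge1$, so $\eta/\pi$ is
irrational. Hence $\cos k\eta$ comes arbitrarily close to $-1$ without reaching
it, and has infinitely many record minima. At each of them
$|N_k|\ge2\cdot3^{k-1}$. Since $15/V=6n+5-M_k/N_k$, the integer $N_k$ divides
the numerator of $V$. The denominator is at least as large, because $V\le1$.
\end{proof}

\section{Computing the Solution for All Parameters}
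\label{sec:alg}

We now drop all restrictions on $n$, $m$ and $T$. A direct dynamic program would
remember the Patroller's last $m-1$ positions, and so have exponentially many
states. On the line, two counters can replace this history.

\begin{theorem}
\label{thm:alg}
The value of the periodic patrolling game on $L_n$, and optimal strategies for
both players, can be computed exactly in time polynomial in $n$, $m$ and
$\log T$. The patrols are output as recursive concatenations of shorter walks.
\end{theorem}

\begin{proof}
Let $G$ be the directed graph whose $nm^2$ vertices are the triples
$(x,\alpha,\beta)$, with $x$ a node and $\alpha,\beta\in\{0,\dots,m-1\}$. There
is an arc from $(x',\alpha',\beta')$ to $(x,\alpha,\beta)$ if $|x-x'|\le1$,
$\alpha\le\alpha'+1$ and $\beta\le\beta'+1$. Label this arc with the vector
\[
(\alpha'+1-\alpha)\one_{[0,x]}+(\beta'+1-\beta)\one_{[x,\ell]}-\one_{[0,\ell]} .
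\]
A closed walk $\Gamma=(w(t),\alpha(t),\beta(t))$ of $T$ arcs projects to a
patrol $w$. Let $\gamma_\Gamma$ be the sum of its labels. We claim that
$\gamma_\Gamma\le c_w$, and that every patrol $w$ is the projection of some
$\Gamma$ with $\gamma_\Gamma=c_w$.

In the window starting at $s$, the patrol visits an interval $[y_s,z_s]$. Hence
\[
c_w=\sum_{s=1}^T\big(\one_{[0,z_s]}+\one_{[y_s,\ell]}-\one_{[0,\ell]}\big).
\]
Given $\Gamma$, the function $\tau(t)=t-\alpha(t)$ is nondecreasing. Assign the
window starting at $s$ to the time $t$ with $\tau(t-1)<s\le\tau(t)$. Then
$t-m+1\le s\le t$, so $t$ lies in the window and $w(t)\le z_s$. Exactly
$\alpha(t-1)+1-\alpha(t)$ windows are assigned to $t$, and the assignment is
periodic. So the first terms of the labels sum to at most
$\sum_s\one_{[0,z_s]}$. The second terms are bounded in the same way, and
$\gamma_\Gamma\le c_w$.

Conversely, given $w$, let $t(s)$ be the last time in the window starting at $s$
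at which $w$ equals $z_s$. Then $t(s)$ is nondecreasing and $t(s+T)=t(s)+T$. Put
$\tau(t)=\max\{s:t(s)\le t\}$, which lies in $[t-m+1,t]$, and
$\alpha(t)=t-\tau(t)$. The assignment above is then $s\mapsto t(s)$. Defining
$\beta$ likewise from the minima $y_s$ gives $\gamma_\Gamma=c_w$.

It follows that $TV$ is the least $v$ for which some probability vector $p$
satisfies $p\cdot\gamma_\Gamma\le v$ for all $\Gamma$. The coefficients of this
linear program are integers in $[-T,T]$. Given $p$, a most violated constraint
corresponds to a heaviest closed walk of $T$ arcs in $G$. This walk, in
recursive form, and its vector $\gamma_\Gamma$ are found by $O(\log T)$ matrix
multiplications in the $(\max,+)$ algebra.

We now use the following result of Gr\"otschel et al.\ (1988, Chapter~6). If the
constraints of a linear program have polynomial encoding length and can be
separated in polynomial time, then optimal primal and dual solutions can be
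found in polynomial time, the latter supported on constraints returned by the
separation routine. The primal solution is an optimal attack distribution. The
dual solution is a mixture of walks $\Gamma$ with $E\gamma_\Gamma\ge TV$ at
every node, and their projections form an optimal Patroller strategy.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The periodic patrolling game on the line can be solved efficiently for every
attack duration. For $m\ge3$ and $n>4m$ it has an explicit solution for all but
$O(n\log^2n)$ periods. The parity conditions of the case $m=2$ give way to the
question of how well a whole number of round trips fits into a whole number of
shifts. Proposition~\ref{prop:noformula} shows that some exceptions are genuine,
but we do not know whether the logarithmic factors in our count are needed, and
we have not optimized the constants. Trees, on which a shift can be filled with
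tours of many different subtrees, and teams of Patrollers facing attacks with
$m\ge3$, are natural cases to study next.

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alpern, S., Bui, T., Lidbetter, T. and Papadaki, K. (2022). Continuous
patrolling games. \emph{Operations Research} 70, 3076--3089.
\item Alpern, S., Lidbetter, T. and Papadaki, K. (2017). Periodic patrols on the
line and other networks. arXiv:1705.10399. Journal version: \emph{European
Journal of Operational Research} 273 (2019), 1065--1073.
\item Alpern, S., Morton, A. and Papadaki, K. (2011). Patrolling games.
\emph{Operations Research} 59, 1246--1257.
\item Bui, T. and Lidbetter, T. (2023). Optimal patrolling strategies for trees
and complete networks. \emph{European Journal of Operational Research} 311,
769--776.
\item Garrec, T. (2019). Continuous patrolling and hiding games. \emph{European
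Journal of Operational Research} 277, 42--51.
\item Gomory, R.~E. (1958). Outline of an algorithm for integer solutions to
linear programs. \emph{Bulletin of the American Mathematical Society} 64,
275--278.
\item Graham, R.~L., Knuth, D.~E. and Patashnik, O. (1994). \emph{Concrete
Mathematics}, 2nd edition. Addison-Wesley.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer.
\item Lin, K.~Y., Atkinson, M.~P., Chung, T.~H. and Glazebrook, K.~D. (2013). A
graph patrol problem with random attack times. \emph{Operations Research} 61,
694--710.
\item Matsuishi, M. and Endo, T. (1968). Fatigue of metals subjected to varying
stress. Japan Society of Mechanical Engineers, Fukuoka.
\item McNaughton, R. (1959). Scheduling with deadlines and loss functions.
\emph{Management Science} 6, 1--12.
\item Mellor, E., Glazebrook, K., Lin, K. and Shone, R. (2026). Robust patrol in
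a dispersed environment. arXiv:2608.10935.
\item Morse, P.~M. and Kimball, G.~E. (1951). \emph{Methods of Operations
Research}. MIT Press and Wiley.
\item Papadaki, K., Alpern, S., Lidbetter, T. and Morton, A. (2016). Patrolling
a border. \emph{Operations Research} 64, 1256--1269.
\end{list}}

\end{document}
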